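# How Many Trajectories Does a Schedule Need? Optimal Calibration Rates for Flow Matching Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time grid of an Euler sampler can be calibrated offline from $M$ sample trajectories. Gupta, Lim, Yu and Erichson proved that their SharpEuler schedule approaches the optimum of a local-error proxy at rate $\sqrt{\log N/M}$, up to a bias, where $N$ is the size of the reference grid. We strengthen this guarantee in two steps. Under the same assumptions, the rate is $1/M$, with no $\log N$, and a suitable floor removes the bias. Under a quantitative smoothness condition, we then replace the proxy by the true endpoint error. A penalized calibration rule competes with every grid of every budget at rate $M^{-1/2}$, and its relative sample complexity does not grow with the number of steps. A duality formula gives the optimal leading error constant. When the dual profile is positive, the same rule reaches this constant at rate $1/M$, up to a term of higher order in the budget. Minimax lower bounds match all three rates.

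## 1 Introduction

A flow matching model [2] produces a sample by solving an ODE whose velocity is a neural network. An Euler sampler with $B$ steps calls the network $B$ times, and its accuracy depends on where the steps fall. Several recent methods choose the steps from a small set of calibration trajectories [1, 3–6].

This makes schedule design a statistical problem. The main theorem of [1] shows that the calibrated SharpEuler schedule $\widehat w$ satisfies, with probability $1-\delta$,

$$
W_1(\mu_{\widehat w},\mu_1)\le \frac1B\Big[C_{\rm Eul}\,\mathcal J(w^\star)+C_1\sqrt{\frac{\log(N/\delta)}{M}}+C_2\Big].
$$

Here $\mu_1$ is the output law of the exact flow and $C_2$ is a bias. The oracle term $\mathcal J(w^\star)$ is the optimum of a proxy that ignores how local errors propagate and cancel. Euler stability is assumed, and step counts are allowed to be fractional. We ask what the best possible statement of this kind is.

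> *How close to the best Euler grid can one get with $M$ calibration trajectories?*

**Contributions.**

- We prove the optimal rate for SharpEuler (Theorem 1). Under the assumptions of [1], the calibration term is of order $\log(1/\delta)/M$. With a suitable floor and no smoothing, the bias disappears.
- We prove an oracle inequality for the true endpoint error on actual grids (Theorem 2). It has leading constant one and holds for all budgets at once. We also identify the exact optimal error constant (Proposition 2) and approach it at rate $1/M$ in the nondegenerate case.
- We prove matching lower bounds (Theorem 3). We also show that, under the same assumptions, no sample size lets one compete with the grid that minimizes $W_1$ itself.

App. A discusses related work and the origin of the ideas we use.

## 2 Background and Problem Setup

A *seed* $\xi=(x_0,c)$ consists of initial noise and an optional conditioning input. Its trajectory solves

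$$
\dot x(t)=u(x(t),t;c),\qquad x(0)=x_0\in\mathbb R^d,\qquad t\in[0,1].
$$

Let $T(\xi)=x(1)$, with law $\mu_1$. For a grid $\tau=\{0=t_0<\dots<t_n=1\}$ with steps $h_k=t_{k+1}-t_k$, the Euler iterates are

$$
x^{(k+1)}=x^{(k)}+h_k\,u(x^{(k)},t_k;c),\qquad x^{(0)}=x_0. \tag{1}
$$

Let $T_\tau(\xi)=x^{(n)}$, with law $\mu_\tau$. Sharing the seed couples the two laws, so

$$
W_1(\mu_\tau,\mu_1)\le \mathcal R(\tau):=\mathbb E\|T_\tau(\xi)-T(\xi)\|.
$$

We call $\mathcal R$ the *endpoint risk*.

Let $\mathcal T_B$ be the set of grids with at most $B$ steps. Write $|\tau|=\max_k h_k$, set $h_\tau(t)=h_k$ on $[t_k,t_{k+1})$, and put

$$
Q(\tau)=\sum_k h_k^2=\int h_\tau,\qquad S(\tau)=\sum_k h_k^3=\int h_\tau^2 .
$$

Unmarked integrals are over $[0,1]$. Note that $\int 1/h_\tau=n$ and $Q^2\le S\le Q^{3/2}$. The uniform $B$-step grid has $Q=1/B$.

Throughout, $\delta\in(0,1)$ and $\ell=\log(8/\delta)$. The letters $C$ and $c_0$ denote positive universal constants that may change between occurrences.

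**Problem setup.** From $M$ independent seeds, choose $\widehat\tau\in\mathcal T_B$ whose error is close to that of the best grid. Errors are typically of order $1/B$, so we measure the excess on that scale.

## 3 Endpoint Calibration

### 3.1 Offline calibration

Let $\widehat{\mathbb E}$ denote the average over the calibration seeds, and let $\widehat{\mathcal R}(\tau)=\widehat{\mathbb E}\|T_\tau-T\|$. Given a penalty $\varepsilon>0$ and a tolerance $\eta\ge0$, choose any $\widehat\tau\in\mathcal T_B$ with

$$
\widehat{\mathcal R}(\widehat\tau)+\varepsilon Q(\widehat\tau)\le \inf_{\tau\in\mathcal T_B}\big\{\widehat{\mathcal R}(\tau)+\varepsilon Q(\tau)\big\}+\eta. \tag{2}
$$

Fitting a grid to reference endpoints is established practice [3–5]. The penalty discourages long steps whose errors happen to cancel on the calibration set, and we take it of order $\sqrt{\ell/M}$. The tolerance covers inexact optimization and an inexact reference for $T$ (Remark 2). Remark 3 gives a convex variant.

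### 3.2 Online sampling

New seeds are passed through (1) on the stored grid $\widehat\tau$. Each sample costs at most $B$ network calls.

## 4 Why Calibration Succeeds: Three Principles

Assumptions (A1)–(A4) of [1] are recalled in App. B.3. Our results on $\mathcal R$ use the following condition in place of (A2)–(A4).

**(A5) Smoothness.** The field $u$ is continuous and is $C^1$ in $x$. For almost every seed, $x(\cdot)$ is $C^2$, and $D(y,t):=\nabla_xu(x(t)-y,t;c)$ and $\ddot x$ satisfy

$$
\|D(y,t)\|\le L,\qquad \|D(y,t)-D(y',t')\|\le H(\|y-y'\|+|t-t'|),
$$
$$
\|\ddot x(t)\|\le A,\qquad \|\ddot x(t)-\ddot x(t')\|\le A|t-t'|.
$$

The numbers $L,H,A$ may depend measurably on the seed. With $K=2e^{4L}A(1+H+HA)$, we require $K_\ell:=(\mathbb EK^\ell)^{1/\ell}<\infty$.

For example, (A5) holds for an unconditional model with Gaussian noise when $u$ is $C^2$ with bounded first and second derivatives. In that case $K$ grows polynomially in $\|x_0\|$. The dimension enters our bounds only through these constants.

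### 4.1 Numerical principle: three monotone functions control the error

> *Principle I: After division by $Q(\tau)$, the Euler error is Lipschitz in three monotone functions, however many steps the grid has.*

Let $\pi_\tau(t)=t_k$ on $[t_k,t_{k+1})$, with $\pi_\tau(1)=1$. Next, cut $[0,1)$ into consecutive intervals of lengths $h_k^2/Q(\tau)$. On the $k$-th interval set $q^-_\tau=t_k$ and $q^+_\tau=t_{k+1}$. These three functions are nondecreasing and take values in $[0,1]$. Define

$$
\mathsf d(\tau,\tau')=\|\pi_\tau-\pi_{\tau'}\|_1+\|q^-_\tau-q^-_{\tau'}\|_1+\|q^+_\tau-q^+_{\tau'}\|_1 .
$$

Let $P$ solve $\dot P(t)=-P(t)D(0,t)$ with $P(1)=I$. The *transported acceleration* is $g(t)=P(t)\ddot x(t)$.

**Proposition 1 (Structure of the Euler error).** *Under (A5), $g$ is bounded by $K$ and is $K$-Lipschitz. For all grids $\tau,\tau'$, of any sizes:*

*(a) $\|T-T_\tau\|\le KQ(\tau)$ and $\big\|T-T_\tau-\frac12\int g\,h_\tau\big\|\le KS(\tau)$.*

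*(b) $\displaystyle\Big\|\frac{T-T_\tau}{Q(\tau)}-\frac{T-T_{\tau'}}{Q(\tau')}\Big\|\le K\,\mathsf d(\tau,\tau')$.*

Part (a) is the classical global error expansion [8, 9], with a remainder that is uniform over grids. Part (b) is the new ingredient. It concerns the full nonlinear error and has no remainder.

### 4.2 Variational principle: the optimal constant is a dual square-root law

> *Principle II: The best leading constant comes from the square-root law applied to the least favorable nonnegative projection of the transported acceleration.*

Define

$$
F(h)=\tfrac12\,\mathbb E\Big\|\int g\,h\Big\|,\qquad
\mathcal H=\Big\{h\in C[0,1]:h>0,\ \int\frac1h\le1\Big\},\qquad
\Psi(b)=\tfrac12\Big(\int\sqrt b\Big)^2 .
$$

Both $F$ and $\mathcal H$ are convex. Let $\mathcal B$ be the closure in $C[0,1]$ of the profiles $t\mapsto\mathbb E\langle\lambda(\xi),g(t;\xi)\rangle$, where $\lambda$ ranges over measurable maps with $\|\lambda\|\le1$.

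**Proposition 2 (Exact optimal constant).** *Assume (A5). Among the nonnegative elements of $\mathcal B$, the functional $\Psi$ has a unique maximizer $b^\star$. Put $\mathcal C^\star=\Psi(b^\star)$ and $\theta=\min b^\star$.*

*(a) We have $\inf_{\mathcal H}F=\mathcal C^\star$. This number is also the infimum of $\liminf_B B\,\mathcal R(\tau_B)$ over all sequences $\tau_B\in\mathcal T_B$ with $Q(\tau_B)=O(1/B)$.*

*(b) If $\theta>0$, then $h^\star=(\int\sqrt{b^\star})/\sqrt{b^\star}$ minimizes $F$ on $\mathcal H$. With $\kappa=K_\ell/\theta$, every $\tau\in\mathcal T_B$ with $|\tau|\le1/(4\kappa)$ satisfies*

$$
\mathcal R(\tau)\ge \frac{\mathcal C^\star}{B}-\frac{2K_\ell\kappa}{B^2}.
$$

When $\theta>0$ we write $\Lambda=\int h^\star$.

### 4.3 Statistical principle: the calibration rates are optimal

> *Principle III: Calibration costs $M^{-1/2}$ in general and $M^{-1}$ when the optimal allocation is nondegenerate. More steps do not require more trajectories.*

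**Theorem (Informal: optimal calibration).** *With probability at least $1-\delta$, the bound of [1] holds with $\sqrt{\log(N/\delta)/M}$ replaced by $\ell/M$. With the same confidence, the grid (2) satisfies, for every $B$,*

$$
W_1(\mu_{\widehat\tau},\mu_1)\le\inf_{\tau\in\mathcal T_B}\Big\{\mathcal R(\tau)+O\big(\sqrt{\ell/M}\big)\,Q(\tau)\Big\}.
$$

*If $\theta>0$, it also satisfies*

$$
W_1(\mu_{\widehat\tau},\mu_1)\le\frac1B\Big[\mathcal C^\star+O\Big(\frac{\ell}{M}+\frac1B\Big)\Big].
$$

*No calibration rule improves the dependence on $M$ and $\delta$ in any of these bounds.*

Theorems 1–3 in App. B.3 are the detailed versions.

## 5 Examples

Two exact computations show what is gained by changing the oracle.

### 5.1 A Gaussian target

Take exact flow matching from $\mathcal N(0,1)$ to $\mathcal N(0,\sigma^2)$, with independent endpoints and the linear interpolant. Then $x(t)=s(t)x_0$, where $s^2=(1-t)^2+\sigma^2t^2$. Hence $\ddot x=\sigma^2s^{-3}x_0$ and $P=\sigma/s$, which gives $b^\star=\sigma^3s^{-4}\,\mathbb E|x_0|$.

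The optimal steps are proportional to $s^2$, whereas the square-root law for acceleration gives $s^{3/2}$. The ratio of the two leading errors is

$$
\frac{\int s^{-3/2}\int s^{-5/2}}{(\int s^{-2})^2}\longrightarrow\frac4\pi\qquad(\sigma\to0).
$$

The limit follows by substituting $1-t=\sigma v$ and using $\int_0^\infty(1+v^2)^{-p/2}dv=\frac{\sqrt\pi}{2}\Gamma(\frac{p-1}2)/\Gamma(\frac p2)$. On fine grids $T$ and $T_\tau$ are both increasing, so $W_1=\mathcal R$. This loss therefore appears in $W_1$ and persists with unlimited calibration data.

### 5.2 Cancellation

Let $d=1$ and $u=\int_0^t\alpha$, where $\alpha$ is deterministic, Lipschitz and takes both signs. Then $\mathcal B=\{\lambda\alpha:|\lambda|\le1\}$, so $b^\star=0$ and $\mathcal C^\star=0$. The proxy optimum $\mathcal J(w^\star)$ is positive. The two oracle terms can thus differ by an unbounded factor.

## 6 Conclusion

We determined how fast a calibrated Euler schedule can approach its oracle. For the local-error proxy the rate is $1/M$, and SharpEuler attains it. For the true endpoint risk the rate is $M^{-1/2}$, uniformly in the budget. When the dual profile is positive, the leading constant is learned at rate $1/M$. One penalized rule attains both rates without knowing which case holds.

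# Appendix

App. A places the results in the literature. App. B contains the detailed theorems and all proofs.

## A Related Work

**Calibrated schedules.** The closest work is [1], from which we take the setting, the SharpEuler estimator and the division into three principles. LD3 [3] and TrajCal [4] choose grids by matching reference outputs. TAPES [5] minimizes the squared norm of a signed sum of transported local errors, adds stabilizing penalties, and finds the optimal grid in a model where those errors are aligned. Obzherin and Khrulkov [6] derive a square-root law for a propagated density residual. They show that a misspecified schedule inflates their surrogate by a factor $1+\chi^2$. The algebra in our proof of Theorem 1 reflects the same second-order effect.

**Global error and mesh selection.** Writing the global error as a weighted sum of local errors is classical, as is the resulting power law for step sizes [8, 9]. Hurault, Moreau and Peyré [7] give such an expansion for diffusion samplers. Proposition 2 solves the allocation problem with vector-valued errors, random seeds and cancellation.

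**Learning algorithm parameters.** Gupta and Roughgarden [10] treat step-size selection as a learning problem. For gradient descent on nonsmooth objectives, the capacity of the class of schedules can grow with the number of steps [11]. Obtaining fast rates from quadratic growth or from a curved constraint set is a known principle [12, 13]. The proxy $\mathcal J$ has the same form as the objective of Neyman allocation in stratified sampling [14]. Our lower bounds combine Le Cam's method [17] with the usual Cauchy–Schwarz argument of high-resolution quantization.

**Positioning.** We do not claim endpoint matching or the first-order expansion as new. To our knowledge, the new results are Proposition 1(b), the dual formula in Proposition 2, and Theorems 1–3.

**Limitations.** Theorem 2 needs (A5) and an upper bound on $K_\ell$. This constant is exponential in $L$, although it does not multiply the oracle term. Problem (2) is nonconvex, and we analyze its convex variant only as $B\to\infty$. The lower bounds concern large budgets, and we do not claim that the $B^{-2}$ remainder is optimal. All errors are relative to the learned flow. We report no experiments.

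## B Theoretical Justifications and Results

### B.1 Principle I: Structure of the Euler Error

Fix a seed. Put $Y=Ae^L$ and $e_k=x(t_k)-x^{(k)}$, and define

$$
f(e,t)=u(x(t),t)-u(x(t)-e,t)=\int_0^1D(ve,t)e\,dv,
$$
$$
\Gamma(r,s)=\int_0^1(1-v)\,\ddot x(r+v(s-r))\,dv.
$$

The map $f$ is $L$-Lipschitz in $e$ and vanishes at $e=0$. The map $\Gamma$ is bounded by $A/2$ and is $A/2$-Lipschitz in each argument. Taylor's formula gives the exact recursion

$$
e_{k+1}=e_k+h_kf(e_k,t_k)+h_k^2\,\Gamma(t_k,t_{k+1}),\qquad e_0=0. \tag{3}
$$

**Proof of Proposition 1(a).** The discrete Grönwall inequality gives $\|e_k\|\le YQ\le KQ$. The propagator $P$ is bounded by $e^L$ and is $Le^L$-Lipschitz. So $g$ is bounded by $Y$ and has Lipschitz constant at most $(1+L)Y\le K$.

Since $P(t_k)-P(t_{k+1})=\int_{t_k}^{t_{k+1}}P(s)D(0,s)\,ds$, we have

$$
\|P(t_{k+1})(I+h_kD(0,t_k))-P(t_k)\|\le e^L(L^2+H)h_k^2 .
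$$

Also $\|f(e,t)-D(0,t)e\|\le H\|e\|^2$, and for $s\in[t_k,t_{k+1}]$,

$$
\|P(t_{k+1})\Gamma(t_k,t_{k+1})-\tfrac12g(s)\|\le(1+L)Yh_k .
$$

Multiply (3) by $P(t_{k+1})$, subtract $P(t_k)e_k$, and sum over $k$. This yields

$$
\Big\|e_n-\tfrac12\int gh_\tau\Big\|\le e^L(L^2+H)YQ^2+e^LHY^2Q^2+(1+L)YS\le KS.
$$

The last step uses $Q^2\le S$ and $\max\{1+L,1+L^2\}\le e^L$. ∎

**Proof of Proposition 1(b).** Let $y(t)=e_k/Q$ on $[t_k,t_{k+1})$ and $y(1)=e_n/Q$, so that $\|y\|\le Y$. Define

$$
\phi(Q,y,t)=\frac{f(Qy,t)}{Q}=\int_0^1D(vQy,t)y\,dv .
$$

For $\|y\|\le Y$, this function is bounded by $LY$. It is $L$-Lipschitz in $y$ by the first expression. It is $HY^2$-Lipschitz in $Q$ and $HY$-Lipschitz in $t$ by the second. Summing (3) gives, for all $t\in[0,1]$,

$$
y(t)=\int_0^{\pi(t)}\phi(Q,y(s),\pi(s))\,ds+z(t),\qquad
z(t)=\int_0^1\mathbf 1\{q^+(v)\le t\}\,\Gamma(q^-(v),q^+(v))\,dv .
$$

Primes denote the same objects for $\tau'$, and $\mathsf d=\mathsf d(\tau,\tau')$. Since $Q=2\int(t-\pi(t))\,dt$, we have $|Q-Q'|\le2\mathsf d$. The bounds on $\Gamma$, together with $\int|\mathbf 1\{a\le t\}-\mathbf 1\{a'\le t\}|\,dt=|a-a'|$, give

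$$
\int\|z-z'\|\le A\mathsf d,\qquad \|z(1)-z'(1)\|\le A\mathsf d .
$$

Because $\pi(t),\pi'(t)\le t$,

$$
\|y(t)-y'(t)\|\le L\int_0^t\|y-y'\|+r(t), \tag{4}
$$

where

$$
r(t)=LY|\pi(t)-\pi'(t)|+\|z(t)-z'(t)\|+(2HY^2+HY)\mathsf d .
$$

Both $\int r$ and $r(1)$ are at most $m:=(LY+A+2HY^2+HY)\mathsf d$. Grönwall's inequality gives $\int\|y-y'\|\le e^Lm$. Now (4) at $t=1$ gives

$$
\|y(1)-y'(1)\|\le(1+Le^L)m\le e^{2L}m\le K\mathsf d. \qquad ∎
$$

### B.2 Principle II: The Exact Optimal Constant

**Quantile grids.** For $h\in\mathcal H$ and large $B$, let $n=\lfloor B\int1/h\rfloor$. Let $\tau_B(h)\in\mathcal T_B$ divide the measure $dt/h(t)$ into $n$ equal parts. By the mean value theorem, the $k$-th step has length $h(s_k)\,n^{-1}\int1/h$ for some point $s_k$ of that step. So $Bh_{\tau_B(h)}\to h$ uniformly, and Proposition 1(a) gives

$$
B\,Q(\tau_B(h))\to\int h,\qquad B\,\mathcal R(\tau_B(h))\to F(h). \tag{5}
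$$

**Proof of Proposition 2(a).** The set $\mathcal B$ is convex and contains $0$. Its elements are bounded by $K_\ell$ and are $K_\ell$-Lipschitz, so it is compact by Arzelà–Ascoli. Hence $b^\star$ exists. It is unique because $b\mapsto\int\sqrt b$ is strictly concave on nonnegative continuous functions.

By duality of the norm, $F(h)=\max_{b\in\mathcal B}\frac12\int bh$. Sion's theorem [15] permits exchanging the infimum and the maximum of a continuous bilinear form over two convex sets, one of which is compact. Thus

$$
\inf_{\mathcal H}F=\max_{b\in\mathcal B}\ \inf_{h\in\mathcal H}\ \tfrac12\int bh .
$$

If $b$ is negative somewhere, adding a large bump to $h$ there sends the inner infimum to $-\infty$. If $b\ge0$, Cauchy–Schwarz gives $\frac12\int bh\ge\Psi(b)$. This bound is approached by $h\propto(b+\epsilon)^{-1/2}$ with $\int 1/h=1$, as $\epsilon\downarrow0$. Hence $\inf_{\mathcal H}F=\mathcal C^\star$.

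If $Q(\tau_B)=O(1/B)$, then $BS(\tau_B)\to0$. Therefore

$$
B\mathcal R(\tau_B)=F(Bh_{\tau_B})+o(1)\ge\tfrac12\int b^\star Bh_{\tau_B}+o(1)\ge\mathcal C^\star+o(1).
$$

The matching upper bound follows from (5). ∎

**Proof of Proposition 2(b).** Let $Z=\int\sqrt{b^\star}$. For $b\in\mathcal B$ and small $s>0$, the profile $b^\star+s(b-b^\star)$ is positive. Differentiating at $s=0$ gives $\int(b-b^\star)/\sqrt{b^\star}\le0$, that is, $\int bh^\star\le Z^2$. Hence $F(h^\star)=\mathcal C^\star$. The bounds on $\mathcal B$ also give

$$
1\le\Lambda\le\|h^\star\|_\infty\le\sqrt\kappa,\qquad \operatorname{Lip}(h^\star)\le\kappa^{3/2}. \tag{6}
$$

Now let $h>0$ be integrable with $\int1/h\le1$, and put $\mathcal X=F(h)-\mathcal C^\star$. Then

$$
\theta\int\frac{(h-h^\star)^2}{h}\le\int b^\star\frac{(h-h^\star)^2}{h}=\int b^\star h-2Z^2+Z^2\int\frac1h\le2\mathcal X .
$$

Cauchy–Schwarz turns this into

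$$
\|h-h^\star\|_1^2\le\frac{2\mathcal X}{\theta}\int h. \tag{7}
$$

For $h=Bh_\tau$ with $\tau\in\mathcal T_B$, use $h^2\le2(h^\star)^2+2(h-h^\star)^2$ and $h\le B|\tau|$ to get

$$
BS(\tau)=\frac1B\int h^2\le\frac{2\kappa}{B}+\frac{4|\tau|\mathcal X}{\theta}. \tag{8}
$$

By Proposition 1(a), $B\mathcal R(\tau)\ge\mathcal C^\star+(1-4\kappa|\tau|)\mathcal X-2K_\ell\kappa/B$. The claim follows since $\mathcal X\ge0$. ∎

### B.3 Principle III: Optimal Calibration Rates

**Setting of [1].** A reference grid has $N$ cells of lengths $\Delta_i$, and $D_2=\sum_i\Delta_i^2$. Cell $i$ carries a local-error coefficient $A_i(\xi)\ge0$, such as the average or supremum of $\|\ddot x\|$ on it. Its mean is $\mathcal A_i$ and its sample mean is $\widehat{\mathcal A}_i$.

A schedule is a positive probability vector $w$, which ideally places $Bw_i$ equal steps in cell $i$. Its sampler is $T_w$, with law $\mu_w$, and its proxy risk is

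$$
\mathcal J(w)=\sum_i\frac{\mathcal A_i\Delta_i^2}{w_i}.
$$

The oracle $w^\star$ minimizes $\mathcal J$ over $\mathcal W_\omega=\{w:\min_iw_i\ge\omega\}$. Given a floor $\varepsilon_a>0$ and smoothing weights $k_{ij}\ge0$ with $\sum_jk_{ij}=1$, SharpEuler uses

$$
\widehat w_i\propto\Delta_i\widehat m_i,\qquad \widehat m_i=\sum_jk_{ij}\sqrt{\widehat{\mathcal A}_j+\varepsilon_a}.
$$

Let $m_i$ be the same expression with $\mathcal A_j$ in place of $\widehat{\mathcal A}_j$. The bias is $\beta=\max_i|m_i^2-\mathcal A_i|$.

**(A1)** The calibration seeds are independent copies of $\xi$.

**(A2)** Almost surely $|A_i-\mathcal A_i|\le R$, and $\operatorname{Var}A_i\le\nu^2$.

**(A3)** Both $\widehat w$ and its population version lie in $\mathcal W_\omega$, and $\widehat m_i,m_i\le G_{\max}$.

**(A4)** For $w\in\mathcal W_\omega$, $\|T_w-T\|\le\frac{C_{\rm Eul}}B\sum_iA_i\Delta_i^2/w_i$.

Under these assumptions, [1] proves that with probability at least $1-\delta$,

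$$
W_1(\mu_{\widehat w},\mu_1)\le\frac{C_{\rm Eul}}B\Big[\mathcal J(w^\star)+\frac{2D_2}\omega(\zeta_M+\beta)\Big],
$$

where

$$
\zeta_M=\frac{G_{\max}}{\sqrt{\varepsilon_a}}\Big(\sqrt{\frac{2\nu^2\log(2N/\delta)}M}+\frac{2R\log(2N/\delta)}{3M}\Big).
$$

#### B.3.1 The Main Theorems

**Theorem 1 (Fast rate for SharpEuler).**

*(a) Assume (A1)–(A4). For any floor and smoothing weights, with probability at least $1-\delta$,*

$$
W_1(\mu_{\widehat w},\mu_1)\le\frac{C_{\rm Eul}}B\Big[\mathcal J(w^\star)+\frac{2D_2}\omega\Big(\frac{CR\ell}M+\beta\Big)\Big].
$$

*(b) Assume only (A1) and (A2). Use no smoothing and take $\varepsilon_a=R\ell/M$. With probability at least $1-\delta$,*

$$
\mathcal J(\widehat w)\le\inf_w\Big\{\mathcal J(w)+\frac{CR\ell}M\sum_i\frac{\Delta_i^2}{w_i}\Big\},
$$

*where the infimum is over all schedules. In particular, if the inequality in (A4) holds at $\widehat w$, then the bound in (a) holds without the term $\beta$.*

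**Theorem 2 (Oracle inequality for the endpoint risk).** *There is a universal constant $C_0$ with the following property. Assume (A1) and (A5), and let $\varepsilon\ge C_0K_\ell\sqrt{\ell/M}$. With probability at least $1-\delta$, the bounds below hold for all $B\ge1$, all $\eta\ge0$ and all $\widehat\tau$ satisfying (2).*

*(a) In every case,*

$$
W_1(\mu_{\widehat\tau},\mu_1)\le\mathcal R(\widehat\tau)\le\inf_{\tau\in\mathcal T_B}\big\{\mathcal R(\tau)+\tfrac32\varepsilon Q(\tau)\big\}+\eta .
$$

*(b) If $\theta>0$, then also*

$$
\mathcal R(\widehat\tau)\le\frac1B\Big[\mathcal C^\star+\frac{52\Lambda\varepsilon^2}\theta+\frac{CK_\ell\kappa^{5/2}}B\Big]+3\eta .
$$

For the lower bounds, a *rule* is any possibly randomized map from $M$ seeds to a grid $\widehat\tau\in\mathcal T_B$. It may know the field $u$ completely. The hard models have $d=1$ and standard Gaussian noise, and only the law of the conditioning input is unknown. Let $\mathcal T_B'=\{\tau\in\mathcal T_B:Q(\tau)\le2/B\}$.

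**Theorem 3 (Lower bounds).** *Let $\delta\le1/16$. In each case below, for all sufficiently large $B$ and every rule, there is a model with the stated properties on which the displayed inequality holds with probability at least $\delta$.*

*(a) Let $\omega\le1/4$ and $M\ge\ell/\omega^2$. The model satisfies (A1)–(A4) with $N=2$, $R=1$ and $C_{\rm Eul}=1/2$, and*

$$
W_1(\mu_{\widehat\tau},\mu_1)\ge\frac{C_{\rm Eul}}B\Big[\mathcal J(w^\star)+c_0\frac{D_2}\omega\frac\ell M\Big].
$$

*(b) Let $M\ge\ell$. The model has $K=6$, and*

$$
W_1(\mu_{\widehat\tau},\mu_1)\ge\inf_{\tau\in\mathcal T_B'}\mathcal R(\tau)+\frac{c_0}B\sqrt{\frac\ell M}.
$$

*(c) Let $0<\theta_0\le1$ and $M\ge C\ell/\theta_0^3$. The model has $K=30$ and $\theta\in[\theta_0,2\theta_0]$, and*

$$
W_1(\mu_{\widehat\tau},\mu_1)\ge\frac1B\Big[\mathcal C^\star+c_0\frac{\Lambda\ell}{\theta M}\Big].
$$

*(d) Let $M$ be arbitrary. The model has $K=6$, and with probability at least $1/3$,*

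$$
W_1(\mu_{\widehat\tau},\mu_1)\ge\inf_{\tau\in\mathcal T_B'}W_1(\mu_\tau,\mu_1)+\frac{c_0}B .
$$

Parts (a)–(c) match Theorems 1, 2(a) and 2(b), including the factors $D_2/\omega$ and $\Lambda/\theta$. Part (d) shows that $\mathcal R(\tau)$ cannot be replaced by $W_1(\mu_\tau,\mu_1)$ on the right of Theorem 2(a).

**Remark 1 (Comparison with [1]).** Since $G_{\max}\ge\sqrt{\varepsilon_a}$, our term $R\ell/M$ is at most a universal multiple of the lower-order term of $\zeta_M$. Without smoothing, $\beta=\varepsilon_a$. Optimizing the floor in the bound of [1] then gives an excess of order $M^{-1/3}$, whereas Theorem 1(b) gives $M^{-1}$.

The leading term improves as well. For a deterministic Lipschitz constant $L$, the value derived in [1] is $C_{\rm Eul}=e^L/2$. Since $b^\star\le e^L\,\mathbb E\|\ddot x\|$, Cauchy–Schwarz gives $\mathcal C^\star\le C_{\rm Eul}\mathcal J(w^\star)$ for either choice of $A_i$ above. Section 5.2 shows that the ratio can be zero.

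**Remark 2 (Finite reference grids).** Let $T^{(N)}$ be the Euler output on the uniform $N$-step grid. By Proposition 1(a), the Richardson extrapolation $2T^{(2N)}-T^{(N)}$ is within $3K/(2N^2)$ of $T$. On the event of Lemma 3 below, using it in place of $T$ adds at most $9K_\ell/N^2$ to $\eta$. The rule therefore needs only forward evaluations of the model.

#### B.3.2 Proofs

We repeatedly use Markov's inequality in the form

$$
\mathbb P\big(|X|>e\|X\|_{L^\ell}\big)\le e^{-\ell}=\delta/8. \tag{9}
$$

For Theorem 1, we bound moments cell by cell and sum them. This avoids a union bound over the cells.

**Lemma 1.** *Under (A1) and (A2), the variables $U_i=|\widehat{\mathcal A}_i^{1/2}-\mathcal A_i^{1/2}|$ satisfy $\|U_i\|_{L^p}\le C\sqrt{Rp/M}$ for all $p\ge1$.*

*Proof.* Since $0\le A_i\le\mathcal A_i+R$, we have $\operatorname{Var}A_i\le R\mathcal A_i$. Let $s>0$ and $y=Rs/M$. By Bernstein's inequality, with probability at least $1-2e^{-s}$,

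$$
X:=|\widehat{\mathcal A}_i-\mathcal A_i|\le\sqrt{2\mathcal A_iy}+2y/3 .
$$

Use $U_i\le X/\sqrt{\mathcal A_i}$ if $\mathcal A_i\ge y$, and $U_i\le\sqrt X$ otherwise. In both cases $U_i^2\le5y$. Integrating this tail bound proves the lemma. ∎

**Proof of Theorem 1(a).** Let $d_i=m_i-\widehat m_i$. Adding a common floor only shrinks a difference of square roots, so $|d_i|\le\sum_jk_{ij}U_j$. Lemma 1 gives $\|d_i^2\|_{L^\ell}\le CR\ell/M$. By Minkowski's inequality and (9), with probability at least $1-\delta$,

$$
\sum_i\Delta_i^2d_i^2\le CD_2R\ell/M .
$$

Put $\mathcal J_m(w)=\sum_im_i^2\Delta_i^2/w_i$ and $\widehat Z=\sum_i\Delta_i\widehat m_i$. Expanding $m_i^2=(\widehat m_i+d_i)^2$ and using $\widehat w_i\ge\omega$,

$$
\mathcal J_m(\widehat w)=\widehat Z^2+2\widehat Z\sum_i\Delta_id_i+\sum_i\frac{\Delta_i^2d_i^2}{\widehat w_i}
\le\Big(\sum_i\Delta_im_i\Big)^2+\frac1\omega\sum_i\Delta_i^2d_i^2 .
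$$

The first term on the right is at most $\mathcal J_m(w^\star)$ by Cauchy–Schwarz. On $\mathcal W_\omega$ we have $|\mathcal J_m-\mathcal J|\le D_2\beta/\omega$. Finally, (A4) and the shared-seed coupling give $W_1(\mu_{\widehat w},\mu_1)\le C_{\rm Eul}\mathcal J(\widehat w)/B$. ∎

**Proof of Theorem 1(b).** We have $\mathcal J(\widehat w)=(\sum_i\Delta_i\widehat m_i)(\sum_i\Delta_i\mathcal A_i/\widehat m_i)$. The AM–GM inequality gives

$$
\sqrt{\mathcal J(\widehat w)}\le\sum_i\Delta_i\Big(\sqrt{\mathcal A_i}+\frac{(\widehat m_i-\sqrt{\mathcal A_i})^2}{2\widehat m_i}\Big).
$$

Let $V_i=1+U_i/\sqrt{\varepsilon_a}$. Then $|\widehat m_i-\sqrt{\mathcal A_i}|\le V_i\sqrt{\varepsilon_a}$. Since $\widehat m_i\ge\sqrt{\varepsilon_a}$, also $m_i\le\widehat m_i+U_i\le V_i\widehat m_i$. The fraction above is therefore at most $V_i^3\varepsilon_a/m_i$.

By Lemma 1 and the choice of floor, $\|V_i^3\|_{L^\ell}\le C$. Minkowski's inequality and (9) give, with probability at least $1-\delta$,

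$$
\sqrt{\mathcal J(\widehat w)}\le\sum_i\Delta_i\Big(\sqrt{\mathcal A_i}+\frac{C\varepsilon_a}{m_i}\Big)\le\sum_i\Delta_i\sqrt{\mathcal A_i+(2C+C^2)\varepsilon_a}.
$$

The last step uses $m_i^2=\mathcal A_i+\varepsilon_a$. Square and apply Cauchy–Schwarz with an arbitrary schedule $w$. ∎

For Theorem 2 we need a standard maximal inequality. Below, $\mathcal N$ denotes a covering number. The classes we use depend continuously on parameters in separable spaces, so their suprema are measurable.

**Lemma 2.** *Let $\mathcal F$ be a class of functions with $|f|\le K$. Suppose that*

$$
\log\mathcal N\big(\epsilon\|K\|_{L^2(\mathsf Q)},\mathcal F,L^2(\mathsf Q)\big)\le C/\epsilon
$$

*for all $\epsilon\in(0,1)$ and all finitely supported laws $\mathsf Q$. Then, with probability at least $1-\delta/8$,*

$$
\sup_{f\in\mathcal F}|(\widehat{\mathbb E}-\mathbb E)f|\le CK_\ell\sqrt{\ell/M}.
$$

*Proof.* Adjoin $0$ to $\mathcal F$. By symmetrization, the $L^\ell$ norm of the supremum is at most $2M^{-1/2}\|\sup_f|X_f|\|_{L^\ell}$. Here $X_f=M^{-1/2}\sum_j\sigma_jf(\xi_j)$, with independent fair signs $\sigma_j$.

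Given the seeds, this process has sub-Gaussian increments in the empirical $L^2$ metric. Dudley's tail bound [16, Theorem 8.1.6] states that, with probability at least $1-2e^{-s^2}$, its oscillation is at most $C(\int_0^\infty\sqrt{\log\mathcal N(r)}\,dr+s\operatorname{diam}\mathcal F)$. By hypothesis this is at most $C(1+s)(\widehat{\mathbb E}K^2)^{1/2}$.

The conditional $L^\ell$ norm is thus at most $C\sqrt\ell\,(\widehat{\mathbb E}K^2)^{1/2}$. Since $\ell\ge2$, Jensen's inequality gives $\|(\widehat{\mathbb E}K^2)^{1/2}\|_{L^\ell}\le K_\ell$. Now apply (9). ∎

Let $\widehat F$ be the empirical version of $F$.

**Lemma 3.** *Under the assumptions of Theorem 2, with probability at least $1-\delta$, we have $\widehat{\mathbb E}K\le3K_\ell$ and*

$$
|\widehat{\mathcal R}(\tau)-\mathcal R(\tau)|\le\tfrac12\varepsilon Q(\tau)\quad\text{for every grid }\tau. \tag{10}
$$

*If $\theta>0$, then on the same event*

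$$
|(\widehat F-F)(h)-(\widehat F-F)(h^\star)|\le\varepsilon\|h-h^\star\|_1\quad\text{for every }h\in L^1[0,1]. \tag{11}
$$

*Proof.* The first claim follows from (9).

The nondecreasing functions from $[0,1]$ to $[0,1]$ are covered by $4^n$ balls of radius $2/n$ in $L^1$. To see this, freeze a function at the left endpoints of $n$ equal cells and round down to multiples of $1/n$. There are at most $\binom{2n}n$ outcomes.

So the set of all grids has a $\mathsf d$-net of radius $\epsilon$ and size at most $e^{C/\epsilon}$. By Proposition 1, the functions $\|T-T_\tau\|/Q(\tau)$ satisfy the hypothesis of Lemma 2. This proves (10) for $C_0$ large enough.

For (11), let $v=\int gh^\star$ and consider

$$
f_{r,\varphi}=\frac{\|v+r\int g\varphi\|-\|v\|}{r},\qquad r>0,\quad\|\varphi\|_1\le1 .
$$

These functions are bounded by $K$ in absolute value. With $\Phi(t)=\int_0^t\varphi$, integration by parts gives

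$$
|f_{r,\varphi}-f_{r,\tilde\varphi}|\le K\big(|\Phi(1)-\tilde\Phi(1)|+\|\Phi-\tilde\Phi\|_1\big).
$$

Each $\Phi$ is a difference of two nondecreasing functions with values in $[0,1]$. Hence $e^{C/\epsilon}$ choices of $\varphi$ suffice for accuracy $\epsilon K$, uniformly in $r$.

For fixed $\varphi$, convexity of the norm makes $f_{r,\varphi}$ nondecreasing in $r$. For $r<r'$ it follows that

$$
\mathbb E_{\mathsf Q}(f_{r',\varphi}-f_{r,\varphi})^2\le2\,\mathbb E_{\mathsf Q}[Kf_{r',\varphi}]-2\,\mathbb E_{\mathsf Q}[Kf_{r,\varphi}].
$$

The number $\mathbb E_{\mathsf Q}[Kf_{r,\varphi}]$ lies in an interval of length $2\mathbb E_{\mathsf Q}K^2$. So $C/\epsilon^2$ values of $r$ suffice for each $\varphi$, and Lemma 2 applies. Taking $r=\|h-h^\star\|_1$ and $\varphi=(h-h^\star)/r$ gives (11). ∎

**Proof of Theorem 2.** Work on the event of Lemma 3. By (2) and (10), every $\tau\in\mathcal T_B$ satisfies

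$$
\mathcal R(\widehat\tau)+\tfrac12\varepsilon Q(\widehat\tau)\le\mathcal R(\tau)+\tfrac32\varepsilon Q(\tau)+\eta. \tag{12}
$$

This proves (a). We prove (b) in four steps.

*Step 1: small budgets.* Let $B_0=3\cdot48^2\kappa^{5/2}$ and suppose $B<B_0$. Taking the uniform grid in (12) gives

$$
B\mathcal R(\widehat\tau)\le K_\ell+\tfrac32\varepsilon+B\eta\le2K_\ell+\varepsilon^2/K_\ell+B\eta .
$$

This implies (b), because $1\le B_0/B$ and $1/K_\ell\le\Lambda/\theta$. From now on $B\ge B_0$.

*Step 2: a comparison grid.* Let $\tau^\circ=\tau_B(h^\star)$. It has exactly $B$ steps, since $\int1/h^\star=1$. Cauchy–Schwarz on each step gives $BQ(\tau^\circ)\le\Lambda$. The mean value theorem and (6) give $|\tau^\circ|\le\sqrt\kappa/B$ and $\|Bh_{\tau^\circ}-h^\star\|_\infty\le\kappa^2/B$. By Proposition 1(a),

$$
B\mathcal R(\tau^\circ)\le\mathcal C^\star+\frac{CK_\ell\kappa^2}B,\qquad
B\widehat{\mathcal R}(\tau^\circ)\le\widehat F(h^\star)+\frac{CK_\ell\kappa^2}B. \tag{13}
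$$

*Step 3: reduction to fine grids.* If $BQ(\widehat\tau)\ge3\Lambda$, then (12) gives $\mathcal R(\widehat\tau)\le\mathcal R(\tau^\circ)+\eta$, and (13) finishes the proof.

Otherwise, put $h=Bh_{\widehat\tau}$ and $\mathcal X=F(h)-\mathcal C^\star$. Then $\int h\le3\Lambda$ and $|\widehat\tau|\le\sqrt{3\Lambda/B}\le1/(48\kappa)$. So (7) and (8) become

$$
\|h-h^\star\|_1^2\le\frac{6\Lambda\mathcal X}\theta,\qquad K_\ell BS(\widehat\tau)\le\frac{2K_\ell\kappa}B+\frac{\mathcal X}{12}. \tag{14}
$$

*Step 4: the fast rate.* Proposition 1(a) gives $\widehat F(h)\le B\widehat{\mathcal R}(\widehat\tau)+3K_\ell BS(\widehat\tau)$. Combining this with (2), (13) and (14),

$$
\widehat F(h)+\varepsilon\int h\le\widehat F(h^\star)+\varepsilon\int h^\star+\frac{\mathcal X}4+\frac{CK_\ell\kappa^2}B+B\eta .
$$

By (11),

$$
\mathcal X\le2\varepsilon\|h-h^\star\|_1+\frac{\mathcal X}4+\frac{CK_\ell\kappa^2}B+B\eta .
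$$

By (14) and AM–GM, the first term on the right is at most $\mathcal X/4+24\Lambda\varepsilon^2/\theta$. Hence

$$
\mathcal X\le\frac{48\Lambda\varepsilon^2}\theta+\frac{CK_\ell\kappa^2}B+2B\eta .
$$

Finally, Proposition 1(a) and (14) give $B\mathcal R(\widehat\tau)\le\mathcal C^\star+\frac{13}{12}\mathcal X+2K_\ell\kappa/B$. This proves (b). ∎

**Remark 3 (A convex variant).** Suppose $\theta>0$, and let $\widehat h$ minimize the convex functional $\widehat F(h)+\varepsilon\int h$ over $\mathcal H$ up to tolerance $\eta$. On the event of Lemma 3,

$$
\lim_{B\to\infty}B\,\mathcal R(\tau_B(\widehat h))=F(\widehat h)\le\mathcal C^\star+48\Lambda\varepsilon^2/\theta+2\eta .
$$

Indeed, letting $B\to\infty$ in (10) along quantile grids gives $|\widehat F(h)-F(h)|\le\frac\varepsilon2\int h$ on $\mathcal H$. This settles the case $\int\widehat h\ge3\Lambda$ as in Step 3. Otherwise (11) gives $F(\widehat h)-\mathcal C^\star\le2\varepsilon\|\widehat h-h^\star\|_1+\eta$, and (7) completes the argument as in Step 4.

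We turn to the lower bounds. Take $d=1$ and $x_0\sim\mathcal N(0,1)$ independent of $c$, and let

$$
u(x,t;c)=u_0(c)+\int_0^t\alpha(s;c)\,ds,
$$

with $u_0=0$ unless stated otherwise. Then $L=H=0$ and $g=\alpha$. With $r_\tau(t)=t_{k+1}-t$ on $[t_k,t_{k+1})$, we have exactly $T-T_\tau=\int\alpha\,r_\tau$. Comparing means gives

$$
W_1(\mu_\tau,\mu_1)\ge\int(\mathbb E\alpha)\,r_\tau. \tag{15}
$$

**Lemma 4.** *Let $a\ge0$ be bounded, piecewise continuous and positive almost everywhere.*

*(i) We have $\liminf_B\inf_{\tau\in\mathcal T_B}B\int a\,r_\tau\ge\Psi(a)$.*

*(ii) Let $\delta\le1/16$, and let $c$ take two values, the first with probability $p\pm\gamma$ in model $\pm$. Assume that $p\le1/2$, that $0<\gamma\le\min\{p/2,\frac18\sqrt{p\ell/M}\}$, and that $\frac12(\mathbb E_+\alpha+\mathbb E_-\alpha)=a$. Let $v_++v_-<2\Psi(a)$. Then for large $B$, every rule has $BW_1(\mu_{\widehat\tau},\mu_1)>v_\pm$ with probability at least $\delta$ in one of the two models $\pm$.*

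*Proof.* (i) Consider grids along which $B\int ar_\tau$ stays bounded. Since $a>0$ almost everywhere, $|\tau|\to0$. Let $a_k$ be the infimum of $a$ on step $k$. Then

$$
B\int a\,r_\tau\ge\frac B2\sum_ka_kh_k^2\ge\frac12\Big(\sum_k\sqrt{a_k}\,h_k\Big)^2\longrightarrow\Psi(a).
$$

(ii) By (i) and (15), for large $B$ every grid has $BW_1>v_+$ in model $+$ or $BW_1>v_-$ in model $-$. Let $E$ be the event that $\widehat\tau$ has the first property.

The Kullback–Leibler divergence of the sample law in model $-$ from that in model $+$ is at most

$$
\frac{4M\gamma^2}{(p+\gamma)(1-p-\gamma)}\le\frac{16M\gamma^2}p\le\frac\ell4\le\frac12\log\frac1\delta .
$$

The Bretagnolle–Huber inequality [17, Chapter 2] states that $\mathbb P_+(E)+\mathbb P_-(E^c)\ge\frac12e^{-\rm KL}$. One of the two probabilities is therefore at least $\sqrt\delta/4\ge\delta$. ∎

**Proof of Theorem 3(a).** Let $p=4\omega^2$ and $\gamma=\frac18\sqrt{p\ell/M}$, so that $\gamma\le p/2$. Let $c\in\{0,1\}$ have mean $p\pm\gamma$. Take $\alpha=1$ on $[0,\frac12)$ and $\alpha=p+c$ on $[\frac12,1]$. Use these two intervals as reference cells, and let $A_i$ be the value of $\alpha$ on cell $i$.

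Then (A2) holds with $R=1$, and (A4) is an equality with $C_{\rm Eul}=1/2$. For any floor and smoothing, the ratio of the two empirical weights lies in $[\sqrt p,1/\sqrt p]$. The same is true of the population weights and of the unconstrained minimizer of $\mathcal J$. All these weights are thus at least $\sqrt p/2=\omega$. So (A3) holds, and

$$
C_{\rm Eul}\,\mathcal J_\pm(w^\star)=\tfrac18\big(1+\sqrt{2p\pm\gamma}\big)^2 .
$$

The averaged profile has $\Psi(a)=\frac18(1+\sqrt{2p})^2$. This exceeds the mean of the two oracle values by

$$
\tfrac18\big(2\sqrt{2p}-\sqrt{2p+\gamma}-\sqrt{2p-\gamma}\big)\ge\frac{\gamma^2}{32(2p)^{3/2}}\ge\frac{c_0\ell}{\omega M}.
$$

Apply Lemma 4(ii) with $v_\pm$ equal to the oracle value plus half of this gap. ∎

In parts (b) and (c), let $c\in\{-1,1\}$ have mean $\pm s$, where $s=\frac16\sqrt{\ell/M}$. Then Lemma 4(ii) applies with $p=1/2$ and $\gamma=s/2$. In both parts $\alpha=a+c\psi$.

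**Proof of Theorem 3(b).** Take $a=t(1-t)$ and $\psi=1-2t$, so that (A5) holds with $A=3$. Let $h_\epsilon\propto(a+\epsilon)^{-1/2}$ with $\int1/h_\epsilon=1$. By symmetry $\int\psi h_\epsilon=0$. As $\epsilon\downarrow0$,

$$
\int h_\epsilon\to\frac{\pi^2}8,\qquad\int ah_\epsilon\to\frac{\pi^2}{64}=2\Psi(a).
$$

Add to $h_\epsilon$ a nonnegative continuous bump of mass $2\Psi(a)$. In model $+$ its support is within $\epsilon$ of $t=1$, and in model $-$ it is within $\epsilon$ of $t=0$. The resulting $h\in\mathcal H$ satisfies $\int\alpha h\to2\Psi(a)(1\mp c)$. Hence

$$
F(h)\to(1-s)\Psi(a),\qquad \int h\to9\pi^2/64<2 .
$$

By (5), $B\inf_{\mathcal T_B'}\mathcal R\le(1-s/2)\Psi(a)$ in both models for large $B$. Apply Lemma 4(ii) with $v_\pm=(1-s/4)\Psi(a)$. ∎

**Proof of Theorem 3(c).** Take $a=2\theta_0+(1-2t)_+$ and $\psi=\sin(4\pi t)\mathbf 1\{t\ge\frac12\}$, so that (A5) holds with $A=15$. Let $b_\pm=a\pm s\psi$. By the condition on $M$, the number $s\theta_0^{-3/2}$ is below a small universal constant. In particular, $\min b_\pm\in[\theta_0,2\theta_0]$.

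On the support of $\psi$ we have $a=2\theta_0$, and $\int\psi=0$. Therefore

$$
\Big|\int\frac{\psi}{\sqrt{b_\pm}}\Big|\le Cs\theta_0^{-3/2}<\frac13\le\int\frac a{\sqrt{b_\pm}} .
$$

So $h=(\int\sqrt{b_\pm})/\sqrt{b_\pm}$ has $\int\alpha h>0$ for both values of $c$, which gives $F(h)=\Psi(b_\pm)$. The choice $\lambda\equiv1$ shows that $b_\pm\in\mathcal B$. Proposition 2(a) now forces $b^\star=b_\pm$. It follows that $\theta\in[\theta_0,2\theta_0]$ and $\Lambda\le C\theta_0^{-1/2}$.

A second-order Taylor expansion of the square root gives $\int\sqrt{b_\pm}\le\int\sqrt a-c_0s^2\theta_0^{-3/2}$. Since $\int\sqrt a\ge1/3$, both models satisfy

$$
\Psi(a)-\mathcal C^\star\ge c_0s^2\theta_0^{-3/2}\ge c_0\frac{\Lambda\ell}{\theta M}.
$$

Apply Lemma 4(ii) with $v_\pm$ halfway between the value of $\mathcal C^\star$ in model $\pm$ and $\Psi(a)$. ∎

**Proof of Theorem 3(d).** Let $c=(z,\sigma)\in\mathbb R\times\{-1,1\}$ and $\alpha=1+\sigma(1+t)$, so that (A5) holds with $A=3$. Choose $u_0(c)$ so that $T=x_0+z$. Then

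$$
T_\tau=T-X_1-\sigma X_2,\qquad X_1=\int r_\tau\le X_2=\int(1+t)\,r_\tau\le1 .
$$

Let $z$ be uniform on $\{\rho,2\rho,\dots,n\rho\}$, with $n$ even. In the *null* model, $\sigma$ is an independent fair sign. In an *alternative* model, $\sigma=\sigma(z)$ is a fixed labeling with $n/2$ signs of each kind.

As $n\to\infty$, the $M$ sampled locations are distinct with probability tending to one. Under a uniformly random labeling, their signs become independent and fair. Fix $n$ so that the average of the alternative sample laws is within total variation distance $1/3$ of the null sample law.

In the null model, $X_1\le W_1\le X_1+X_2^2$. The lower bound is (15). For the upper bound, let $f$ be 1-Lipschitz. The function $y\mapsto\mathbb Ef(x_0+y)$ has first and second derivatives bounded by one, and the term linear in $\sigma$ averages to zero.

In an alternative model, $X_2-B^{-2}\le W_1\le X_2$ for all grids once $\rho$ is large. The upper bound holds because $\mathcal R=X_2$. For the lower bound, use a 1-Lipschitz test function equal to $\sigma(z)(x-z)$ within distance $\rho/4$ of each location $z$. As $\rho\to\infty$, its expected increment from $T_\tau$ to $T$ tends to $\mathbb E[\sigma(X_1+\sigma X_2)]=X_2$, uniformly over grids.

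By (5), $B\inf_{\mathcal T_B'}W_1$ is therefore at most $\Psi(1)+o(1)$ in the null model and at most $\Psi(1+t)+o(1)$ in each alternative. The quantile grids used here belong to $\mathcal T_B'$ for large $B$, since their step profiles are at most $\sqrt2$.

On the other hand, Lemma 4(i) gives $B(X_1+X_2)\ge\Psi(2+t)-o(1)$ uniformly on $\mathcal T_B$. Moreover $\Psi(2+t)>\Psi(1)+\Psi(1+t)$. This is because, for positive continuous $a$, the value $\Psi(a)=\min_{\mathcal H}\frac12\int ah$ is attained only at $h\propto a^{-1/2}$.

So for some universal $c_0>0$ and all large $B$, every grid satisfies

$$
BX_1\ge\Psi(1)+2c_0\qquad\text{or}\qquad BX_2\ge\Psi(1+t)+2c_0 .
$$

If $\widehat\tau$ satisfies the first inequality with null probability at least $1/3$, the null model proves the claim. Otherwise it satisfies the second with null probability above $2/3$. It then does so with probability at least $1/3$ in some alternative model, which proves the claim. ∎
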